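\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{asmp}{\textbf{Assumption}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{rmk}{\textbf{Remark}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Strong Consistency for\\Recursive Network Estimation From Binary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Xing, He, Fang, and Johansson that a recursive likelihood algorithm recovers, almost surely, the weights and thresholds of a network with binary outputs and Gaussian disturbances.
Given the current output, the mean update never points away from the true parameter, and every output has positive probability of occurring next.
These two facts yield a nonnegative supermartingale that dominates the squared error and whose mean tends to zero.
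The maximal inequality then gives strong consistency.
The argument uses no stationary distribution, concavity, mixing, or general convergence theorem for stochastic approximation, and it does not assume that the estimates are bounded.
The same supermartingale gives mean-square convergence, the convergence rate, and consistency of the algorithm with expanding truncations.
\end{abstract}

\section{Introduction}

The interactions in a social or biological network often have to be inferred from a record of yes-or-no events.
When the record arrives over time, it is natural to correct the current estimate after each observation.
Such a recursion is not covered by the theory for independent data, because each output of the network is also its next input.

Xing, He, Fang, and Johansson \cite{xing} studied this problem for a threshold network with Gaussian disturbances.
Their algorithm takes one gradient step on the log likelihood of each observed transition.
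Their main result \cite[Theorem 5]{xing} is its strong consistency for all positive step sizes that are square summable but not summable.
This paper proves that result directly from the recursion for the squared error.

\subsection{Motivating Example}

In a binary choice model \cite{blume}, an agent acts when a weighted sum of the previous actions, plus a private shock, reaches a threshold.
One transition informs the observer only about the weighted sum minus the threshold at the current action profile.
A single update therefore cannot reduce the error in every direction, and the population may repeat a profile for a long time.
However, no profile biases the update the wrong way, and the shocks can produce any profile at the next step.
Our proof consists of making these two statements quantitative.

\subsection{Related Work}

The algorithm was introduced in \cite{conf} and analyzed in \cite{xing}. A journal version is \cite{journal}.
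All theorem numbers and comparisons below refer to \cite{xing}; we have not examined the proofs in \cite{journal}.
The proof in \cite{xing} establishes ergodicity of the chain of consecutive output pairs and shows that the stationary log likelihood is strictly concave.
It then checks the hypotheses of a theorem on stochastic approximation (SA) with expanding truncations and mixing noise \cite[Theorem 2.5.1]{chen}.
For the untruncated algorithm, boundedness of the estimates is assumed \cite[Remark 10]{xing}.
The rate is obtained from a Poisson equation and a second theorem in \cite{chen}.
Later general theories derive boundedness under Markov noise from a limiting differential equation \cite{borkar,liu}.

Our approach belongs to an older line of work.
Turning the squared error into a supermartingale by means of a convergent product goes back to Gladyshev \cite{gladyshev} and to Robbins and Siegmund \cite{rs}.
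For binary observations, Guo and Zhao \cite{guo} analyzed the squared error of a projected algorithm.
The closest argument to ours is that of Wang, Ke, Guo, and Zhao \cite[Theorem 1]{wang}, who combine the squared error with conditional excitation and compare the current estimate with an earlier one.
We use the same three devices.
Their result concerns a different algorithm, with designed thresholds, bounded updates, projection onto a known compact set, and monotone step sizes.

Projection-free algorithms for binary regression were analyzed by Ke, Wang, Zhao, and Zhang \cite{ke} and by Li, Shao, Zhang, and Zhao \cite{li}.
The first stage of the algorithm in \cite{li} uses the same likelihood gradient as \cite{xing}, with steps of order $1/k$, and the growth bound \eqref{growth} below appears in \cite[Lemma 1]{li}.
Both papers require excitation on every time window of a fixed length.
In the present model that condition fails almost surely (Remark \ref{rmk:window}).

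\subsection{Contributions}

The contribution is a simplification, obtained by fitting the devices above to the network model.

1. We prove the strong consistency theorem of \cite{xing} from two elementary lemmas and the maximal inequality for nonnegative supermartingales.
The mean of our supermartingale is monotone, so it is enough to make it small along a subsequence.
For this reason the step sizes need no regularity.

2. The proof removes the boundedness assumption and also gives mean-square convergence.
The truncated algorithm is covered as a corollary.

3. The same inequalities give the rate theorem \cite[Theorem 6]{xing}, with the step-size exponent $\beta$ allowed in $[0,1/2)$ instead of $[0,1/3)$.
We also include a short proof of the concavity theorem \cite[Theorem 4]{xing}, although nothing else here depends on it.

\subsection{Outline}

Section \ref{sec:problem} states the model, and Section \ref{sec:model} proves the excitation lemma.
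Section \ref{sec:estimation} proves the gradient lemma and states the theorems.
Section \ref{sec:conclusion} concludes.
The theorems are proved in the appendices.
The whole consistency proof consists of Lemmas \ref{lem:exc} and \ref{lem:grad} and Appendix \ref{app:cons}.

For matrices, $\langle B,B'\rangle:=\operatorname{tr}(B^TB')$ and $\|B\|^2:=\langle B,B\rangle$, so $\|B\|$ is the Euclidean norm of the vector of entries.
Row $i$ of $B$ is $B_i$, and $\bm e_i$ is the $i$-th unit vector.
The standard Gaussian density and distribution function are $\phi$ and $\Phi$.
We write $\mathcal S^n:=\{0,1\}^n$, and $\mathbb I_{[\cdot]}$ for an indicator.

\section{Problem Formulation}\label{sec:problem}

A network of $n$ agents has outputs $S_k\in\mathcal S^n$ that evolve by
\begin{equation}\label{model}
S_{k+1,i}=\mathbb I_{[A_i^*S_k+D_{k,i}\ge c_i^*]},\qquad 1\le i\le n,\ k\ge0.
\end{equation}
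The weighted adjacency matrix $A^*\in\mathbb R^{n\times n}$ and the threshold vector $\bm c^*\in\mathbb R^n$ are arbitrary, as is the law of $S_0$.
The task is to estimate $\Theta^*:=(A^*~\bm c^*)\in\mathbb R^{n\times(n+1)}$ recursively from $\{S_k\}$.
The parameter vector $\theta^*$ of \cite{xing} lists the entries of this matrix.

\begin{asmp}\label{as:noise}(Disturbance)
The variables $D_{k,i}$, $k\ge0$, $1\le i\le n$, are independent standard Gaussian variables, and the family is independent of $S_0$.
\end{asmp}

Put
\[
\bm x(\bm s):=(\bm s^T,-1)^T,\qquad X_k:=\bm x(S_k),
\]
so that $\|X_k\|^2\le n+1$.
Let $\mathcal F_k:=\sigma(S_0,\dots,S_k)$ and $E_k\{\cdot\}:=E\{\cdot\mid\mathcal F_k\}$.

\section{Model Analysis}\label{sec:model}

Given $\mathcal F_k$, the entries of $S_{k+1}$ are independent Bernoulli variables with means $\Phi(\Theta_i^*X_k)$.
Thus $\{S_k\}$ is a Markov chain with transition probabilities
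\[
P(\bm s,\bm s')=\prod_{i=1}^n\Phi\big((2s_i'-1)\Theta_i^*\bm x(\bm s)\big).
\]
These finitely many numbers have a minimum $p>0$.

\begin{lem}\label{lem:exc}(Excitation)
Under Assumption \ref{as:noise}, there is $\lambda>0$, depending only on $\Theta^*$, such that for all $k\ge0$ and every $\mathcal F_k$-measurable matrix $B\in\mathbb R^{n\times(n+1)}$,
\[
E_k\{\|BX_{k+1}\|^2\}\ge\lambda\|B\|^2.
\]
\end{lem}

\begin{proof}
The left side is at least $p\sum_{\bm s}\|B\bm x(\bm s)\|^2$.
This quadratic form in $B$ is positive definite, because $\bm x(\bm0),\bm x(\bm e_1),\dots,\bm x(\bm e_n)$ span $\mathbb R^{n+1}$.
\end{proof}

\begin{rmk}\label{rmk:window}
The output repeats with conditional probability at least $p$ at each step, so almost surely it has arbitrarily long constant runs.
Over such a run, $\sum_kX_kX_k^T$ has rank one.
This is why we use excitation in conditional mean.
\end{rmk}

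\section{Network Estimation}\label{sec:estimation}

\subsection{The Likelihood and Its Gradient}

For a candidate parameter $\Theta$ and an output $\bm s$, write
\[
\bm u:=\Theta\bm x(\bm s),\qquad \bm v:=\Theta^*\bm x(\bm s).
\]
The log likelihood of a transition from $\bm s$ to $\bm s'$ is
\begin{equation}\label{loglik}
\ell(\Theta;\bm s,\bm s'):=\sum_{i=1}^n\log\Phi\big((2s_i'-1)u_i\big).
\end{equation}
Its gradient $K:=\nabla_\Theta\ell$ has rows
\begin{equation}\label{K}
K_i(\Theta;\bm s,\bm s')=w(u_i)\big(s_i'-\Phi(u_i)\big)\bm x(\bm s)^T,
\end{equation}
where
\[
w(u):=\frac{\phi(u)}{\Phi(u)\Phi(-u)}.
\]
We average over the next output only, keeping the current one fixed.
The matrix $\bar K(\Theta;\bm s):=\sum_{\bm s'}P(\bm s,\bm s')K(\Theta;\bm s,\bm s')$ has rows
\begin{equation}\label{Kbar}
\bar K_i(\Theta;\bm s)=w(u_i)\big(\Phi(v_i)-\Phi(u_i)\big)\bm x(\bm s)^T.
\end{equation}

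\begin{lem}\label{lem:grad}(Growth and drift)
There are $C,\mu>0$, depending only on $\Theta^*$, such that for all $\Theta,\bm s,\bm s'$, with $\Delta:=\Theta-\Theta^*$,
\begin{align}
\|K(\Theta;\bm s,\bm s')\|^2&\le C(1+\|\Delta\|^2),\label{growth}\\
\langle\Delta,\bar K(\Theta;\bm s)\rangle&\le-\mu\|\Delta\bm x(\bm s)\|^2.\label{drift}
\end{align}
\end{lem}

\begin{proof}
The function $w$ is positive, continuous, and even.
L'H\^opital's rule gives $\Phi(-u)/(\phi(u)/u)\to1$ as $u\to+\infty$, so $w(u)/|u|\to1$ as $|u|\to\infty$.
Hence $w(u)/(1+|u|)$ is bounded, and \eqref{growth} follows from \eqref{K}.

For fixed $v$, the function
\[
h_v(u):=w(u)\frac{\Phi(u)-\Phi(v)}{u-v},\qquad h_v(v):=w(v)\phi(v),
\]
is positive and continuous on $\mathbb R$.
Its limits at $+\infty$ and $-\infty$ are $1-\Phi(v)$ and $\Phi(v)$, so its infimum is positive.
Let $\mu$ be the least of these infima over the finitely many values $v=\Theta_i^*\bm x(\bm s)$.
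Since $\Delta\bm x(\bm s)=\bm u-\bm v$, \eqref{Kbar} gives
\[
\langle\Delta,\bar K\rangle=-\sum_{i=1}^nh_{v_i}(u_i)(u_i-v_i)^2\le-\mu\|\bm u-\bm v\|^2.\qedhere
\]
\end{proof}

The objective function of \cite{xing} is
\[
J(\Theta):=\sum_{\bm s,\bm s'}\tilde\pi(\bm s,\bm s')\,\ell(\Theta;\bm s,\bm s'),
\]
where $\tilde\pi$ is a stationary distribution of the chain $\{(S_k,S_{k+1})\}$.
The next result explains the choice of algorithm, but is not used in its analysis.

\begin{thm}\label{thm:concave}(Strict concavity)
Under Assumption \ref{as:noise}, $J$ is strictly concave and attains its maximum exactly at $\Theta^*$.
\end{thm}

\begin{proof}
See Appendix \ref{app:concave}.
\end{proof}

\subsection{Network Estimation Algorithm}

In matrix notation, Algorithm (12) of \cite{xing} is
\begin{equation}\label{alg}
\Theta_{k+1}=\Theta_k+a_kK(\Theta_k;S_k,S_{k+1}),
\end{equation}
with a fixed initial value $\Theta_0$ and deterministic step sizes $a_k$.
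Each $\Theta_k$ is $\mathcal F_k$-measurable and takes finitely many values, so all its moments are finite.

The version with expanding truncations \cite[Appendix D]{xing} uses positive numbers $M_0,M_1,\dots$ increasing to infinity.
If $j$ resets have occurred so far and the right side of \eqref{alg} has norm greater than $M_j$, then $\Theta_{k+1}$ is reset to $0$.
Otherwise \eqref{alg} is applied.

\subsection{Asymptotic Properties}

\begin{asmp}\label{as:step}(Step size)
$a_k>0$ for all $k$, $\sum_ka_k=\infty$, and $\sum_ka_k^2<\infty$.
\end{asmp}

\begin{thm}\label{thm:cons}(Strong consistency)
Under Assumptions \ref{as:noise} and \ref{as:step}, for every fixed initial value, the estimates \eqref{alg} satisfy $\Theta_k\to\Theta^*$ almost surely and in mean square.
\end{thm}

\begin{proof}
See Appendix \ref{app:cons}.
\end{proof}

\begin{rmk}
The analysis in \cite{xing} compares the update with its stationary mean.
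The difference is correlated in time, and mixing is needed to control it.
Inequality \eqref{drift} has the right sign at every output, so that comparison can be skipped.
\end{rmk}

For the rate we use the following special case of Assumption \ref{as:step}.
It includes the steps $a_k=a/(k^{1-\beta}+\gamma)$, $\gamma>0$, of \cite{xing}.

\begin{asmp}\label{as:poly}(Polynomial step size)
$a_k>0$ for all $k$, and $k^{1-\beta}a_k\to a$ for some $a>0$ and $\beta\in[0,1/2)$.
\end{asmp}

\begin{thm}\label{thm:rate}(Convergence rate)
Under Assumptions \ref{as:noise} and \ref{as:poly}, put
\[
\delta_0:=\begin{cases}\frac12-\beta,&\beta>0,\\[2pt]
\frac12\min\{1,a\lambda\mu\},&\beta=0,\end{cases}
\]
with $\lambda$ and $\mu$ from Lemmas \ref{lem:exc} and \ref{lem:grad}.
Then almost surely the estimates \eqref{alg} satisfy
\[
\|\Theta_k-\Theta^*\|=o(k^{-\delta})\quad\text{for all }\delta\in(0,\delta_0).
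\]
\end{thm}

\begin{proof}
See Appendix \ref{app:rate}.
\end{proof}

\begin{rmk}
For $\beta=0$, \cite[Theorem 6]{xing} asserts the existence of an exponent $\delta'\in(0,1/2]$, and $\delta_0$ is such an exponent.
We do not claim that it is sharp.
The proof in \cite{xing} relates $\delta'$ to the Hessian of $J$ at $\Theta^*$, which may give a larger value.
\end{rmk}

\begin{cor}\label{cor:trunc}(Expanding truncations)
Under Assumptions \ref{as:noise} and \ref{as:step}, the truncated algorithm almost surely makes finitely many resets and converges to $\Theta^*$.
Under Assumption \ref{as:poly}, it also has the rate in Theorem \ref{thm:rate}.
\end{cor}

\begin{proof}
See Appendix \ref{app:trunc}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We derived the consistency and the convergence rate of the network estimator of \cite{xing} from a single supermartingale.
The Gaussian law entered these proofs only through Lemmas \ref{lem:exc} and \ref{lem:grad}.
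Extending them to another disturbance law therefore amounts to checking those two lemmas.

\appendices

\section{Proof of Theorem \ref{thm:concave}}\label{app:concave}

Let $\pi$ be the second marginal of $\tilde\pi$.
Stationarity says that $\tilde\pi(\bm s,\bm s')=\pi(\bm s)P(\bm s,\bm s')$.
Summing over $\bm s$ gives $\pi(\bm s')\ge p$, so all the weights in $J$ are positive.

The function $\log\Phi$ is strictly concave, since
\[
(\log\Phi)''(u)=-\frac{\phi(u)}{\Phi(u)^2}\big(u\Phi(u)+\phi(u)\big)
\]
and $u\Phi(u)+\phi(u)=\int_{-\infty}^u(u-t)\phi(t)\,dt>0$.
The vectors $\bm x(\bm s)$ span $\mathbb R^{n+1}$, so on any line in parameter space some $\Theta_i\bm x(\bm s)$ is nonconstant.
By \eqref{loglik}, $J$ is strictly concave on that line.
Finally, \eqref{Kbar} gives $\nabla J(\Theta^*)=\sum_{\bm s}\pi(\bm s)\bar K(\Theta^*;\bm s)=0$.
\hfill$\Box$

\section{Proof of Theorem \ref{thm:cons}}\label{app:cons}

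We use Ville's maximal inequality \cite{ville}: a nonnegative supermartingale $\{W_k\}$ satisfies
\begin{equation}\label{ville}
P\Big\{\sup_{j\ge k}W_j>\eta\Big\}\le\frac{E\{W_k\}}{\eta},\qquad\eta>0.
\end{equation}
Indeed, if $\tau$ is the first $j\ge k$ with $W_j>\eta$, then $\eta P\{\tau\le N\}\le E\{W_{\min(\tau,N)}\}\le E\{W_k\}$ for all $N\ge k$.

Write $\Delta_k:=\Theta_k-\Theta^*$ and $V_k:=\|\Delta_k\|^2$.

\smallskip
\noindent\emph{Step 1. A supermartingale dominates the error.}
Expanding the square in \eqref{alg} and applying Lemma \ref{lem:grad} gives
\begin{equation}\label{onestep}
E_k\{1+V_{k+1}\}\le(1+Ca_k^2)(1+V_k)-2\mu a_k\|\Delta_kX_k\|^2.
\end{equation}
Define
\[
\varepsilon_k:=\prod_{j\ge k}(1+Ca_j^2)-1,\qquad W_k:=V_k+\varepsilon_k(1+V_k).
\]
Since $\sum_ka_k^2<\infty$, the product is finite and $\varepsilon_k\to0$.
Also $\varepsilon_k\ge Ca_k^2$ and $W_k\ge V_k$.
As $1+W_k=(1+\varepsilon_k)(1+V_k)$, multiplying \eqref{onestep} by $1+\varepsilon_{k+1}\ge1$ yields
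\begin{equation}\label{super}
E_k\{W_{k+1}\}\le W_k-2\mu a_k\|\Delta_kX_k\|^2.
\end{equation}
With $z_k:=E\{W_k\}$ and $q_k:=E\{\|\Delta_kX_k\|^2\}$, it follows that
\begin{equation}\label{descent}
0\le z_{k+1}\le z_k-2\mu a_kq_k.
\end{equation}

\smallskip
\noindent\emph{Step 2. Its mean is controlled by $q_k$.}
For $k\ge1$, apply Lemma \ref{lem:exc} to the $\mathcal F_{k-1}$-measurable matrix $\Delta_{k-1}$, and then use \eqref{growth}:
\begin{align*}
\lambda E\{V_{k-1}\}&\le E\{\|\Delta_{k-1}X_k\|^2\}\\
&\le2q_k+2(n+1)E\{\|\Delta_k-\Delta_{k-1}\|^2\}\\
&\le2q_k+2(n+1)Ca_{k-1}^2E\{1+V_{k-1}\}.
\end{align*}
Here $Ca_{k-1}^2\le\varepsilon_{k-1}$ and $E\{V_{k-1}\}\le z_0$.
By the definition of $W_{k-1}$, we obtain
\begin{equation}\label{control}
z_k\le z_{k-1}\le\frac2\lambda q_k+L\varepsilon_{k-1},
\end{equation}
where $L:=(1+2(n+1)/\lambda)(1+z_0)$.

\smallskip
\noindent\emph{Step 3. Convergence.}
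Summing \eqref{descent} shows that $\sum_ka_kq_k<\infty$.
Since $\sum_ka_k=\infty$, we have $\liminf_kq_k=0$.
By \eqref{control}, the nonincreasing sequence $z_k$ tends to zero, and hence so does $E\{V_k\}$.
For every $\eta>0$, \eqref{ville} now gives
\[
P\Big\{\limsup_{j\to\infty}V_j>\eta\Big\}\le\inf_k\frac{z_k}{\eta}=0.
\]
Thus $V_k\to0$ almost surely.
\hfill$\Box$

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

Fix $\delta\in(0,\delta_0)$, choose $r$ and $\nu$ with $2\delta<r<\nu<2\delta_0$, and put $\rho:=\lambda\mu$.
We have
\[
\varepsilon_k\le\exp\Big(C\sum_{j\ge k}a_j^2\Big)-1=O(k^{2\beta-1})=O(k^{-\nu}).
\]
Eliminating $q_k$ between \eqref{descent} and \eqref{control} therefore gives, for some constant $L'$ and all $k\ge1$,
\[
z_{k+1}\le(1-\rho a_k)z_k+L'a_kk^{-\nu}.
\]
We solve this by the usual induction for such recursions (cf.\ \cite{chung}).
Note that $\rho\lim_kka_k>\nu$, the limit being infinite if $\beta>0$.
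So there are $\rho'\in(0,\rho)$ and $k_0\ge1$ such that $\rho'a_k\ge\nu/k$ and $\rho a_k\le1$ for $k\ge k_0$.
Let $N:=\max\{k_0^\nu z_{k_0},\,L'/(\rho-\rho')\}$.
The bound $z_k\le Nk^{-\nu}$ holds at $k_0$, and if it holds at $k\ge k_0$, then
\begin{align*}
z_{k+1}&\le Nk^{-\nu}(1-\rho'a_k)\\
&\le Nk^{-\nu}(1-\nu/k)\le N(k+1)^{-\nu},
\end{align*}
the last step by convexity of $t\mapsto t^{-\nu}$.
Hence it holds for all $k\ge k_0$.

For $2^l\ge k_0$, \eqref{ville} gives
\[
P\Big\{\sup_{k\ge2^l}V_k>2^{-lr}\Big\}\le N2^{-l(\nu-r)},
\]
which is summable in $l$.
By the Borel--Cantelli lemma, almost surely $V_k\le2^{-lr}\le(2/k)^r$ for all large $l$ and $2^l\le k<2^{l+1}$.
Thus $\|\Delta_k\|=o(k^{-\delta})$ almost surely.
Taking a sequence of values of $\delta$ increasing to $\delta_0$ completes the proof.
\hfill$\Box$

\section{Proof of Corollary \ref{cor:trunc}}\label{app:trunc}

For each $t\ge1$, let $\{\Theta_k^{[t]},k\ge t\}$ follow \eqref{alg} from $\Theta_t^{[t]}=0$.
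Our assumptions are preserved by a shift of time, so Theorems \ref{thm:cons} and \ref{thm:rate} apply to each of these countably many sequences.
The corresponding process $\{W_k^{[t]},k\ge t\}$ satisfies \eqref{super}, and
\[
W_t^{[t]}\le R:=(1+\varepsilon_0)(1+\|\Theta^*\|^2).
\]

Let $T_j$ be the index of the estimate produced by the $j$-th reset, with $T_j=\infty$ if there is none.
Then $\{T_j=t\}\in\mathcal F_t$.
On this event, a further reset requires $\sup_{k\ge t}\|\Theta_k^{[t]}\|>M_j$.
For $M_j>\|\Theta^*\|$, apply \eqref{ville} to the supermartingale $\{\mathbb I_{[T_j=t]}W_k^{[t]},k\ge t\}$ to get
\[
P\{T_j=t,\ T_{j+1}<\infty\}\le\frac{R\,P\{T_j=t\}}{(M_j-\|\Theta^*\|)^2}.
\]
Summing over $t$ shows that $P\{T_{j+1}<\infty\}\to0$ as $j\to\infty$.
So almost surely there are finitely many resets.
The truncated sequence then coincides eventually with the untruncated sequence from $\Theta_0$ or with one of the sequences $\{\Theta_k^{[t]}\}$, and it inherits the limit and the rate.
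\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{xing}
Y.~Xing, X.~He, H.~Fang, and K.~H. Johansson, ``Recursive network estimation from binary-valued observation data,'' arXiv:1912.02245, 2019.

\bibitem{blume}
L.~Blume and S.~Durlauf, ``Equilibrium concepts for social interaction models,'' \emph{Int. Game Theory Rev.}, vol.~5, pp.~193--209, 2003.

\bibitem{conf}
Y.~Xing, X.~He, H.~Fang, and K.~H. Johansson, ``Network weight estimation for binary-valued observation models,'' arXiv:1903.07350, 2019.

\bibitem{journal}
Y.~Xing, X.~He, H.~Fang, and K.~H. Johansson, ``Recursive network estimation for a model with binary-valued states,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~7, pp.~3872--3887, 2023.

\bibitem{chen}
H.-F. Chen, \emph{Stochastic Approximation and Its Applications}. Kluwer, 2002.

\bibitem{borkar}
V.~Borkar, S.~Chen, A.~Devraj, I.~Kontoyiannis, and S.~Meyn, ``The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning,'' arXiv:2110.14427, 2021.

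\bibitem{liu}
S.~D. Liu, S.~Chen, and S.~Zhang, ``The ODE method for stochastic approximation and reinforcement learning with Markovian noise,'' arXiv:2401.07844, 2024.

\bibitem{gladyshev}
E.~G. Gladyshev, ``On stochastic approximation,'' \emph{Theory Probab. Appl.}, vol.~10, pp.~275--278, 1965.

\bibitem{rs}
H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971, pp.~233--257.

\bibitem{guo}
J.~Guo and Y.~Zhao, ``Recursive projection algorithm on FIR system identification with binary-valued observations,'' \emph{Automatica}, vol.~49, pp.~3396--3401, 2013.

\bibitem{wang}
J.~Wang, J.~Ke, J.~Guo, and Y.~Zhao, ``Recursive binary identification with differential privacy and data tampering attacks,'' arXiv:2601.07608, 2026.

\bibitem{ke}
J.~Ke, Y.~Wang, Y.~Zhao, and J.-F. Zhang, ``Recursive identification of binary-valued systems under uniform persistent excitations,'' arXiv:2212.01777, 2022.

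\bibitem{li}
X.~Li, M.~Shao, J.-F. Zhang, and Y.~Zhao, ``Asymptotically efficient projection-free recursive identification with binary-valued observations,'' arXiv:2612.22214, 2026.

\bibitem{ville}
J.~Ville, \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{chung}
K.~L. Chung, ``On a stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol.~25, pp.~463--483, 1954.

\end{thebibliography}

\end{document}
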